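# One Subsample for Every Divergence: Near-Optimal Coresets for Min-Max Optimization Over Large Data Sets

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let the data $a_1,\dots,a_N\in\mathbb R^d$, $N\ge2$, be the rows of a matrix $A$. A model $\theta$ incurs the loss $\psi(a_i\cdot\theta)$ on the $i$-th point, where $\psi$ is convex. Labels and responses are absorbed into $a_i$ in the usual way. Fix a radius $\rho\ge0$ and a lower semicontinuous convex function $\phi:[0,\infty)\to[0,\infty]$ with $\phi(1)=0$. The worst-case expectation of a loss vector $z\in\mathbb R^N$ is

$$\mathcal R(z)=\max\Big\{\sum_i p_iz_i\ \Big|\ p\ge0,\ \sum_ip_i=1,\ \frac1N\sum_i\phi(Np_i)\le\rho\Big\},\tag{1}$$

and the min-max problem over $\Theta\subseteq\mathbb R^d$ is

$$\min_{\theta\in\Theta}\ \mathcal R(\psi(A\theta)).\tag{2}$$

Ghosh, Squillante and Wollega [6] reduce the cost of such problems by solving (1) on a uniform subsample with an enlarged radius. To remove the resulting bias, they let the subsample grow to the whole data set. We study the question behind their approach: *how many data points, however chosen and weighted, are needed to stand in for all $N$, for every $\theta$ at once?* Such a weighted subset is called a coreset.

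Later work gives sample sizes for uniform sampling [5, 12] and faster first-order methods [2, 11]. These guarantees are additive, and scale with a uniform bound on the losses or their gradients. Uniform sampling cannot give relative error, because it usually misses a lone row outside the span of the others. Coresets for Wasserstein ambiguity sets are studied in [8].

For *sums* of losses, relative error is well understood. About $d^{\max(1,q/2)}$ rows, up to logarithmic factors, preserve $\|A\theta\|_q$ to any fixed accuracy [1, 4, 18]. There are extensions to Orlicz norms [16], sums of norms [9], generalized linear models [10] and classification losses [14]. The robust loss is not a sum. For $r\ge1$, however, $\mathcal R(|x|^r)^{1/r}$ is a *symmetric norm* of $x$, meaning that it is invariant under permutations and sign changes. For general symmetric norms, the best reduction we know of, by Song et al. [17], loses a factor of at least $\sqrt d$. The row subsets of [19] for top-$k$ averages also lose a power of $d$.

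We answer the question for every symmetric norm. Let $G(k)$ be the norm of a vector with $k$ ones and $N-k$ zeros. Put $L=\lceil\log_2N\rceil$ and

$$\Delta_M=\sqrt{\frac dM}\ \max\Big\{\sqrt{\frac jk}\,\frac{G(k)}{G(j)}\ \Big|\ 1\le k\le j\le\min(Mk,N)\Big\}.\tag{3}$$

Our sampling scheme keeps $O(ML)$ points and runs in nearly input-sparsity time. It is not told $\phi$, $\rho$ or the norm. Its relative error is $O(L^8\Delta_M)$ for all $\theta$ and all symmetric norms simultaneously (Theorem 4). Conversely, for each symmetric norm there are data on which any $M\le N/4$ points, with any weights and any radius, are off by a factor $\Omega(\Delta_M/L)$ (Theorem 5). Up to logarithms, compression to $M$ points is therefore possible exactly when $\Delta_M\le1$.

The two divergences treated in [6] turn out to be opposite extremes. Take the absolute loss. For $\chi^2$ with $\rho\ge2$, relative error $\epsilon$ takes $\rho d/\epsilon^2$ points, and this is tight up to logarithms. For Kullback–Leibler (KL) divergence there are data in dimension $O(\log^3N)$ from which no point can be removed.

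## 2. ALGORITHM AND ANALYSIS

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

A list $S$ of row indices *$\lambda$-spans* $i$ if $a_i=\sum_{l\in S}b_la_l$ for some $b$ with $\|b\|_2\le\lambda$. A *probe* of a set $V$ is a list of $32d$ independent uniform draws from $V$.

Fix an integer $M$ with $d\le M\le N$, and start from $V=\{1,\dots,N\}$. While $m:=|V|\ge2M$, repeat the following steps.

1. Draw $CL$ probes of $V$. For each probe and each $i\in V$, run a test that passes if the probe 1-spans $i$ and fails if it does not 2-span $i$.
2. Set $\omega=\lfloor m/(2M)\rfloor$, and let $I$ consist of the $\omega M$ indices with the fewest failures. Record the *stratum* $(V,I,\omega)$ and replace $V$ by $V\setminus I$.

Then sample $M$ indices from each $I$, uniformly without replacement, and give them multiplicity $\omega_i=\omega$. Indices in the final $V$ get $\omega_i=1$, and all others get $\omega_i=0$.

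Every stratum satisfies

$$2\omega M\le m\le4\omega M.\tag{4}$$

Hence there are $O(L)$ strata and $O(ML)$ retained points. Also $\sum_i\omega_i=N$. Let $\tilde A$ be the $N\times d$ matrix in which $a_i$ appears $\omega_i$ times. By Jensen's inequality, $\mathcal R(\psi(\tilde A\theta))$ is the worst-case loss over the ball of the *same* radius $\rho$ around the pmf $(\omega_i/N)$.

We first show that the strata consist of redundant points. The exchangeability argument is due to Cohen et al. [3].

**PROPOSITION 1.** *The algorithm can be implemented in $O((\operatorname{nnz}(A)+N+d^3)L^3)$ arithmetic operations so that the following holds with probability at least $1-1/(2N)$. In every stratum, each $i\in I$ is 2-spanned by a fresh probe of $V$ with probability at least $3/4$.*

*Proof.* Take any list of $32d+1$ rows, and let $\Pi$ be the orthogonal projector onto the column space of the matrix they form. Then $a_l=\sum_j\Pi_{lj}a_j$ and $\sum_j\Pi_{lj}^2=\Pi_{ll}$. If $\Pi_{ll}\le1/2$, solving for $a_l$ expresses it through the other rows with squared coefficient norm $\Pi_{ll}/(1-\Pi_{ll})\le1$. Since $\operatorname{tr}\Pi\le d$, at most $2d$ rows are not 1-spanned by the others.

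By exchangeability, a probe fails to 1-span a uniform $i\in V$ with probability at most $1/16$. So at least half of the indices have failure probability at most $1/8$. By Hoeffding's inequality, with probability $1-1/(4N)$, all empirical frequencies of 1-spanning and 2-spanning in all rounds are within $1/16$ of their means. Since $|I|\le m/2$, each selected index fails at most $3/16$ of its tests. Its probability of not being 2-spanned is then at most $1/4$.

To implement the test for a probe $S$, compute $(A_S^T)^+$ in $O(d^3)$ operations. One Gaussian vector in $\ker A_S$ decides almost surely whether $a_i$ lies in the row space of $A_S$. A Gaussian sketch with $O(L)$ rows estimates the least coefficient norm $\|(A_S^T)^+a_i\|_2$ within a factor $1\pm1/4$, in all tests, with probability $1-1/(4N)$. Pass if $a_i$ is in the row space and the estimate is at most $5/4$. Each of the $O(L^2)$ probes costs $O(d^3+Ld^2+L(\operatorname{nnz}(A)+N))$ operations. ∎

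From now on we fix strata with this property. For a stratum and a vector $x=A\theta$, define

$$h(y)=\min(|y|,y^2),\qquad H_x(\delta)=\sum_{i\in V}h(x_i/\delta).$$

This is a soft count of the coordinates visible at scale $\delta$. The next result says that vectors with a small count show few patterns on $I$. Its proof adapts the shift argument for the dual Sudakov inequality (see [1], and [9] for non-Gaussian measures) to the Laplace measure on a random list of rows.

**PROPOSITION 2.** *In every stratum and for every $\delta>0$:*

*(a) If $|x_i|>\delta$ for some $i\in I$, then $H_x(\delta)\ge m/(200d)$.*

*(b) For $n\ge m/(200d)$, the set $\{x|_I : x=A\theta,\ H_x(\delta)\le n\}$ has a $\delta$-net in the sup norm of size at most $\exp(CL^3dn/m)$.*

*Proof.* (a) Rescale so that $\delta=1$. If a probe $S$ 2-spans $i$, then $\|x_S\|_2>1/2$, so $\sum_{l\in S}h(x_l)\ge1/4$. Taking expectations gives $32dH_x(1)/m\ge3/16$.

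(b) Put $s=4\ln(6N)$ and rescale so that $\delta=2s$. Let $x^1,\dots,x^K$ satisfy $H_{x^a}(\delta)\le n$ and be pairwise more than $2s$ apart on $I$. It suffices to bound $K$. Since $h(\lambda y)\le\lambda^2h(y)$ for $\lambda\ge1$, we have $H_{x^a}(1)\le4s^2n$.

A concatenation $S$ of $L$ probes 2-spans every $i\in I$ with probability at least $1-N4^{-L}\ge1/2$. Hence some such spanning list satisfies

$$\frac1K\sum_{a=1}^K\sum_{l\in S}h(x^a_l)\le2\cdot\frac{32dL}{m}\cdot4s^2n.\tag{5}$$

Fix this $S$, and write $x_i=b_i\cdot x_S$ with $\|b_i\|_2\le2$ for $i\in I$. Let $\mu$ be the probability measure on $\mathbb R^S$ with density $\prod_l\frac12e^{-|u_l|}$, and let

$$B=\{u : |b_i\cdot u|\le s\text{ for all }i\in I\}.$$

We have $\int e^{b_i\cdot u/4}d\mu=\prod_l(1-b_{il}^2/16)^{-1}\le4/3$, so a union bound gives $\mu(B)\ge1/2$.

For real $u,y$ one has $(|u+y|+|u-y|)/2=|u|+(|y|-|u|)_+$. The symmetry of $B$, the AM–GM inequality and Jensen's inequality therefore give, for $y\in\mathbb R^S$,

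$$\mu(B+y)\ge\int_Be^{-\sum_l(|y_l|-|u_l|)_+}\,d\mu(u)\ge\frac12\exp\Big(-2\sum_lh(y_l)\Big).$$

The last step uses $\int(|y_l|-|u_l|)_+d\mu=|y_l|-1+e^{-|y_l|}\le h(y_l)$.

The sets $B+x^a_S$ are disjoint, so their measures sum to at most one. Jensen's inequality and (5) yield $\ln K\le\ln2+CL^3dn/m$. The term $\ln2$ is absorbed because $dn/m\ge1/200$. ∎

Our central estimate does not mention the divergence. Let $T_k(y)$ be the sum of the $k$ largest entries of $y$, with $T_0=0$. Define

$$\Gamma_k(x)=\max_{k\le j\le\min(Mk,N)}\sqrt{\frac jk}\,\frac{T_j(|x|)}{j},\qquad\gamma=\sqrt{\frac dM},\qquad e_k(x)=\gamma\,\Gamma_k(x).$$

The sequence $\Gamma_k$ is nonincreasing. Indeed, if $k<k'$ and $j'$ is allowed for $k'$, then $j=\min(j',Mk)$ is allowed for $k$, with $j\le j'$ and $j/k\ge j'/k'$.

**THEOREM 3.** *With probability at least $1-1/N$, for all $\theta\in\mathbb R^d$ and all $1\le k\le N$,*

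$$|T_k(\tilde A\theta)-T_k(A\theta)|\le CL^7k\,e_k(A\theta).$$

*Proof.* Write $x=A\theta$ and $\tilde x=\tilde A\theta$. By homogeneity assume $\|x\|_\infty=1$, so that $N^{-2}\le e_k\le\Gamma_k\le N$. Let $\nu(t)=\#\{i:x_i>t\}$ and $E_k=CL^6e_k$. Steps 1–3 show that, whenever $\nu(t)\le k$, there is $f\in\mathbb R^N$ with

$$(x-t-E_k)_+\le f\le(x-t)_+,\qquad\Big|\sum_i(\omega_i-1)f_i\Big|\le kE_k.\tag{6}$$

For $t\ge1$ take $f=0$. The case $t<-1$ follows from $t=-1$ by adding the constant $-1-t$ to $f$. Rounding $t$ up by at most $N^{-2}\le e_k$, we may thus assume $t\in N^{-2}\mathbb Z\cap[-1,1]$.

On the final set $V$ take $f=(x-t)_+$. We construct $f$ on each stratum separately. Write $D(g)=\sum_{i\in I}(\omega_i-1)g_i$, and note that $D$ vanishes on constants.

*Step 1: the soft count.* Suppose $k\ge\omega$, and let $v_1\ge v_2\ge\cdots$ be the entries of $|x|$. By (4), $m\le4Mk$. For $k<j\le m$, the index $\min(j,Mk)\ge j/4$ in the definition of $\Gamma_k$ gives $v_j\le2\sqrt{k/j}\,\Gamma_k$. Also $T_k(|x|)\le k\Gamma_k$. Hence

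$$H_x(\delta)\le\frac{k\Gamma_k}{\delta}+\frac{4Lk\Gamma_k^2}{\delta^2}\qquad(k\ge\omega).\tag{7}$$

This also settles the strata with $\omega>k$. Let $b=\max_{i\in I}|x_i|$. For $\delta<b$, Proposition 2(a), (4), and (7) at level $\omega$ give

$$\frac1{100\gamma^2}\le\frac{\Gamma_\omega}\delta+\frac{4L\Gamma_\omega^2}{\delta^2}.$$

Thus $b\le CLe_\omega\le CLe_k$. The constant $f=(-b-t)_+$ satisfies the pointwise bounds in (6) on $I$, and $D(f)=0$. In Steps 2 and 3 we assume $\omega\le k$.

*Step 2: a chain of approximations.* Let $\delta$ range over the powers of two above $e_k/2$, and let $\delta_0\le e_k$ be the smallest. Let $\delta^*$ be the power of two in $[\Gamma_k,2\Gamma_k)$. Call $\delta$ *active* if $\max_{i\in I}|x_i|>\delta$. There are $O(L)$ active scales.

For inactive $\delta$ set $y^\delta=0$. For active $\delta$, let $n_\delta$ be $H_x(\delta)$ rounded up to a power of two. Take a point within $\delta$ of $x|_I$ in a fixed net from Proposition 2(b) with parameters $(\delta,n_\delta)$. Obtain $y^\delta$ by zeroing its entries of absolute value at most $2\delta$. In both cases,

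$$\|y^\delta-x|_I\|_\infty\le3\delta,\qquad\operatorname{supp}y^\delta\subseteq\{i\in I:|x_i|>\delta\}.$$

Define

$$f^\delta=\big(y^\delta-3\min(\delta,\delta^*)-t\big)_+,\qquad g^\delta=f^\delta-f^{2\delta},$$

and take $f=f^{\delta_0}$ on $I$. Then $(x-t-6e_k)_+\le f\le(x-t)_+$ on $I$. At inactive scales $f^\delta$ is constant, so $D(f)$ is the sum of $D(g^\delta)$ over the active scales.

Each link satisfies $\|g^\delta\|_\infty\le12\delta$, and its support is small for one of two reasons.

- If $\delta<\delta^*$, both $f^\delta$ and $f^{2\delta}$ lie below $(x-t)_+$. So $|\operatorname{supp}g^\delta|\le\nu(t)\le k$.
- If $\delta\ge\delta^*$, the two offsets agree, and $g^\delta$ vanishes wherever $|x_i|\le\delta$. So $|\operatorname{supp}g^\delta|\le n_\delta$.

*Step 3: a union bound.* Bernstein's inequality remains valid for sampling without replacement [7, Theorem 4]. For a fixed $g\in\mathbb R^I$, it gives, with probability at least $1-2e^{-u}$,

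$$|D(g)|\le C\|g\|_\infty\Big(\sqrt{\omega u\,|\operatorname{supp}g|}+\omega u\Big).\tag{8}$$

A link is determined by $(\delta,\delta^*,t,n_\delta,n_{2\delta})$, which has $N^{O(1)}$ possible values, and by at most two net points. When $2\delta$ is also active, $n_{2\delta}\le n_\delta$. Moreover $dn_\delta/m\ge1/200$. So, over all $x$, $k$ and $t$, at most $\exp(CL^3dn/m)$ links have $n_\delta=n$. These vectors are fixed before sampling, and $n$ takes $O(L)$ values.

Apply (8) to all of them, in all strata, with $u=C'L^3dn/m$ and $C'$ large. The total failure probability is at most $1/(2N)$. By (4), $\omega u\le CL^3\gamma^2n$.

If $\delta<\delta^*$, then (7) gives $n_\delta\le CLk\Gamma_k^2/\delta^2$, and

$$|D(g^\delta)|\le C\big(L^2ke_k+L^4ke_k^2/\delta\big)\le CL^4ke_k.$$

If $\delta\ge\delta^*$, then $n_\delta\le CLk\Gamma_k/\delta$, and

$$|D(g^\delta)|\le C\delta n_\delta\big(L^{3/2}\gamma+L^3\gamma^2\big)\le CL^4ke_k.$$

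Summing over $O(L)$ scales and $O(L)$ strata proves (6).

*Step 4: from thresholds to top-$k$ sums.* Let $\pi(t)=\sum_i(x_i-t)_+$, and define $\tilde\pi$ likewise for $\tilde x$. Recall that $T_k(x)=\min_t\{kt+\pi(t)\}$, with the minimum attained at the $k$-th largest entry of $x$.

Fix $k$, and put $E=E_k$ and $\kappa(t)=\max(k,\nu(t))$. Apply (6) at level $\kappa(t)$. Since $E_{\kappa(t)}\le E$, every real $t$ satisfies

$$\tilde\pi(t+E)\le\pi(t)+E\kappa(t),\qquad\pi(t+E)\le\tilde\pi(t)+E\kappa(t).\tag{9}$$

The first inequality, at the $k$-th largest entry of $x$, gives $T_k(\tilde x)\le T_k(x)+2kE$.

For the converse, let $t_0$ be the $k$-th largest entry of $\tilde x$. Then $\tilde\pi$ is $k$-Lipschitz on $[t_0,\infty)$. For $t\ge t_0$, (9) and the bound $\pi(t)\le\pi(t+E)+E\nu(t)$ give

$$6E\,\nu(t+6E)\le\pi(t)-\pi(t+6E)\le\tilde\pi(t)-\tilde\pi(t+7E)+3E\kappa(t)\le7Ek+3E\kappa(t).$$

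Hence $\nu(t+6E)\le2k+\nu(t)/2$. After $L$ iterations, $\nu(t_1)\le5k$ at $t_1=t_0+6LE$. Applying (9) once more,

$$T_k(x)\le k(t_1+E)+\tilde\pi(t_1)+5kE\le T_k(\tilde x)+(6L+6)kE.\qquad∎$$

**REMARK 1.** The average $T_k/k$ is the conditional value-at-risk (CVaR) at level $k/N$. Theorem 3 controls all levels on a single event. The divergence, radius and loss in the next theorem may therefore be chosen after seeing the sample.

**THEOREM 4.** *On the event of Theorem 3, the following hold for all $\theta\in\mathbb R^d$.*

*(a) For every symmetric norm, and in particular for $\mathcal R(|\cdot|^r)^{1/r}$ with any $\phi$, $\rho$ and $r\ge1$,*

$$\big|\,\|\tilde A\theta\|-\|A\theta\|\,\big|\le CL^8\Delta_M\|A\theta\|.$$

*(b) For every $\phi$, $\rho$ and convex 1-Lipschitz $\psi$, with $\Delta_M$ computed for the norm $\mathcal R(|\cdot|)$,*

$$\big|\mathcal R(\psi(\tilde A\theta))-\mathcal R(\psi(A\theta))\big|\le CL^8\Delta_M\,\mathcal R(|A\theta|).$$

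*Proof.* Let $z_k=CL^7e_k(x)$, a nonnegative nonincreasing sequence. Let $x^\downarrow$ be the decreasing rearrangement of $x$. Since $kz_k\le T_k(z)$, Theorem 3 gives $T_k(\tilde x)\le T_k(x^\downarrow+z)$ for all $k$.

This system of inequalities is preserved when a nondecreasing convex function is applied to both vectors [15, Chapter 5]. For nondecreasing convex 1-Lipschitz $\psi$, it follows that

$$T_k(\psi(\tilde x))\le T_k(\psi(x))+T_k(z).$$

The same holds with $x$ and $\tilde x$ exchanged. Using $-\theta$, it also holds for nonincreasing $\psi$.

Any other convex 1-Lipschitz $\psi$ is the maximum of a nondecreasing such function $\psi_+$ and a nonincreasing one $\psi_-$. For every $y$,

$$T_k(\psi(y))=\max_{k_1+k_2=k}\big\{T_{k_1}(\psi_+(y))+T_{k_2}(\psi_-(y))\big\},$$

because the $k_1$ largest and $k_2$ smallest entries of $y$ can be taken disjoint. So in all cases

$$|T_k(\psi(\tilde x))-T_k(\psi(x))|\le2T_k(z).\tag{10}$$

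Both $\mathcal R$ on $\mathbb R^N$ and any symmetric norm on $\mathbb R^N_+$ have the form

$$y\mapsto\max_{q\in Q}\sum_kq_ky_k^\downarrow=\max_{q\in Q}\sum_k(q_k-q_{k+1})T_k(y),$$

where $Q$ consists of nonnegative nonincreasing vectors and $q_{N+1}=0$. By (10), the errors in (a) and (b) are thus at most $2\|z\|$ in the relevant norm.

Keeping the $j$ largest entries of $|x|$ and averaging over their permutations gives $G(j)T_j(|x|)/j\le\|x\|$. Hence $G(k)e_k(x)\le\Delta_M\|x\|$. Splitting $z$ into dyadic blocks,

$$\|z\|\le\sum_{k=1,2,4,\dots\le N}G(k)z_k\le CL^8\Delta_M\|x\|.\qquad∎$$

Part (b) covers the logistic, hinge, Huber and quantile losses. In part (a), suppose $CL^8\Delta_M\le\epsilon<1$. Then a minimizer of $\|\tilde A\theta\|$ over any set $\Theta$ is optimal for the full data within a factor $(1+\epsilon)/(1-\epsilon)$.

We now show that no other choice of points does substantially better. A *summary of size $M$ and distortion $K$* is a set $S$ of at most $M$ indices, together with a coordinatewise nondecreasing function $F$, such that

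$$\|A\theta\|\le F\big((|a_i\cdot\theta|)_{i\in S}\big)\le K\|A\theta\|\qquad\text{for all }\theta.$$

This allows arbitrary weights, an enlarged radius as in [6], and even a different divergence. A coreset with relative error $\epsilon\le1/2$ gives $K\le1+4\epsilon$.

**THEOREM 5.** *Let $1\le M\le N/4$.*

*(a) For every symmetric norm there is $A\in\mathbb R^{N\times d}$ on which every summary of size $M$ has $K\ge c\Delta_M/L$.*

*(b) Suppose $d\ge CL$ and $\rho\ge2\max\{\phi(0),\phi(2)\}$. For the norm $\mathcal R(|\cdot|)$ there is $A\in\mathbb R^{N\times d}$ on which every summary of size $M$ has*

$$K\ge1+c\sqrt{d/L}\ G\big(\lfloor N/(2M+2)\rfloor\big).$$

*Proof.* By monotonicity of $F$,

$$|a_i\cdot\theta|\le|a_i\cdot\theta'|\ \text{ for all }i\in S\quad\Longrightarrow\quad\|A\theta\|\le K\|A\theta'\|.\tag{11}$$

As in the $\ell_q$ lower bounds of [13], we use nearly orthogonal vectors. Normalized random sign vectors show that $\mathbb R^{d'}$ contains $N$ unit vectors $u_i$ with $|u_i\cdot u_l|\le\sqrt{CL/d'}$ for $i\ne l$.

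(a) Let $(k,j)$ attain the maximum in (3), and put $\beta=\sqrt{Mk/(dj)}$. Then $\Delta_M=G(k)/(\beta G(j))\le1/\beta$. We may assume $\beta\le1/(C_0L)$ for a large constant $C_0$, since otherwise $K\ge1$ proves the claim.

Use $B$ groups of rows, supported on disjoint sets of $d'=\lfloor d/B\rfloor$ coordinates. Each group consists of $m$ vectors $(1,u_i)$, each repeated $w$ times. All remaining rows are zero. The parameters, together with an integer $n$, are chosen as follows.

- If $j\ge2M$, take $B=1$, $m=2M$, $w=\lfloor j/(2M)\rfloor$ and $n=\lceil Mk/j\rceil$.
- If $j<2M$, take $B=\lceil2M/j\rceil$, $m=j$, $w=1$ and $n=\lceil k/2\rceil$.

In both cases,

$$Bm\ge2M,\quad Bmw\le N,\quad mw\le j,\quad nw\ge k/4,\quad n\le\lceil m/2\rceil,\quad n/d'\le8\beta^2.$$

Some group therefore contains a set $J$ of $n$ vectors with no copy in $S$. By Hoeffding's inequality there are signs $\sigma_i$ such that every $l$ in this group satisfies

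$$\Big|\sum_{i\in J\setminus\{l\}}\sigma_i\,u_i\cdot u_l\Big|\le\tau:=CL\beta\le\tfrac12.$$

On the coordinates of this group set $\theta=(0,\sum_{i\in J}\sigma_iu_i)$ and $\theta'=(\tau,0)$, with zeros elsewhere. The hypothesis of (11) holds. At least $k/4$ entries of $|A\theta|$ are at least $1/2$, so $\|A\theta\|\ge G(k)/8$. Also $\|A\theta'\|\le\tau G(j)$. This proves (a).

(b) Let $w=\lfloor N/(2M+2)\rfloor$ and $p=w/N$. Take $w$ copies of $(1,0,u_i)$ for each $i\le M+1$, where $u_i\in\mathbb R^{d-2}$ and $|u_i\cdot u_l|\le\tau:=\sqrt{CL/d}\le1/2$ for $i\neq l$. The remaining rows, at least $N/2$ of them, equal $(1,1,0)$. We call them anchors.

Some $u_i$ has no copy in $S$. Then (11) applies to $\theta=(0,\tau,u_i)$ and $\theta'=(\tau,0,0)$, and $\|A\theta'\|=\tau$.

Spread mass $y=G(w)/2$ evenly on the copies of $u_i$, and the rest evenly on the anchors. We check that this pmf is feasible in (1). Off the copies of $u_i$, its likelihood ratio lies in $[0,2]$, where $\phi\le\rho/2$. Jensen's inequality, applied to a maximizer defining $G(w)$, gives $p\,\phi(G(w)/p)\le\rho$. By convexity, the copies contribute

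$$p\,\phi(y/p)\le\rho/2+p\,\phi(0)/2.$$

The total divergence is at most $(1-p)\rho/2+\rho/2+p\rho/4\le\rho$.

Hence $\|A\theta\|\ge(1-y)\tau+y$, and $K\ge1+G(w)/(4\tau)$. ∎

To compare the two theorems, let $M^*(D)$ be the least $M\le N$ for which (3), with $D$ in place of $d$, is at most one. Set $M^*(D)=N$ if there is none. For every symmetric norm and $\epsilon\le1/2$, the smallest coreset size that suffices for all data lies between

$$\min\{N/4,\ M^*(cd/L^2)\}\qquad\text{and}\qquad CL\cdot M^*(CdL^{16}/\epsilon^2).$$

We have not tried to optimize the powers of $L$.

## 3. RESULTS FOR SPECIFIC DIVERGENCES

We evaluate (3) for the losses $|x|^r$. Let $g(p)$ be the largest mass that a feasible pmf can place on a fraction $p$ of the points. Then $G(k)=g(k/N)^{1/r}$.

**Power divergences.** Let $\phi(u)=|u-1|^s$ with $1<s\le2$ and $\rho\ge2$. Put $q=s/(s-1)$ and $W=\rho^{q-1}$. Moving extra mass $y\le1-p$ evenly onto a fraction $p$ of the points costs between $y^sp^{1-s}$ and $y^sp^{1-s}+1$. So $g(p)$ is within a constant factor of $\min\{1,(Wp)^{1/q}\}$, and $G(k)/G(j)\le C(Wk/j)^{1/(qr)}$. Using $j=N$ and $k=\lceil N/M\rceil$ for the lower estimate,

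$$c\sqrt d\,\min\{1,W/M\}^{1/(qr)}\le\Delta_M\le C\sqrt d\,(W/M)^{1/(qr)}.$$

For $r=1$, Theorem 5(b) matches Theorem 4 at every accuracy.

The case $s=2$ is $\chi^2$, where $g(p)=\min\{1,p+\sqrt{\rho p(1-p)}\}$ for every radius. When $\rho\le2$, the ratio $g(p)/\sqrt p$ is within a constant factor of the increasing function $\sqrt p+\sqrt\rho$. So $\Delta_M\le C\sqrt{d/M}$ for $r=1$, and $d/\epsilon^2$ points suffice up to logarithms.

**CVaR.** At level $\alpha\ge1/N$ we have $g(p)=\min\{1,p/\alpha\}$. For $1\le r\le2$, the ratio $G(k)/\sqrt k$ is nondecreasing up to $\alpha N$ and equals $k^{-1/2}$ afterwards. The maximum in (3) is therefore of order $\min\{\alpha^{-1/2},\sqrt M\}$.

**KL divergence.** Mixing a point mass of weight $y$ into the uniform pmf costs at most $y\ln N$. So $G(1)\ge\min(1,\rho)/L$ for $r=1$. Take the $N$ rows $(1,u_i)$, with $\tau=\sqrt{CL/d}$ bounding their inner products $|u_i\cdot u_l|$. If row $i$ is omitted, (11) with $\theta=(0,u_i)$ and $\theta'=(\tau,0)$ gives $K\ge G(1)/\tau$. Thus, for $d\ge CL^3/\min(1,\rho)^2$, no proper subset achieves relative error $1/2$.

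The table collects these bounds for $\epsilon\le1/2$, $\rho\ge2$ and $d\ge CL^3$. Sizes are capped at $N$, and constants and powers of $L$, which may depend on $q$, are suppressed. The last row is exact.

| Divergence | Loss | Points sufficient | Points necessary |
|---|---|---|---|
| $\chi^2$ | absolute | $\rho d/\epsilon^2$ | $\rho d/\epsilon^2$ |
| power $s\in(1,2]$ | absolute | $\rho^{q-1}(d/\epsilon^2)^{q/2}$ | $\rho^{q-1}(d/\epsilon^2)^{q/2}$ |
| $\chi^2$ | squared | $\rho d^2/\epsilon^4$ | $\rho d^2$ |
| CVaR at level $\alpha$ | absolute or squared | $d/(\alpha\epsilon^2)$ | $d/\alpha$ |
| KL | absolute | $N$ | $N$ |

The same sampling scheme attains every upper bound in the table. For a general norm we prove near-optimality only at fixed accuracy. For plain $\ell_q$ with $q>2$, norm-specific sampling has a better dependence on $\epsilon$ than Theorem 4 [16]. The second row shows that no such improvement is possible for the corresponding robust loss.
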